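# THE WORST-CASE NUMBER OF STEPS OF INVERSE ITERATION IN NEWTON FORM FROM A RANDOM COMPLEX START

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inverse iteration with a fixed normalisation vector is a Newton method, and near a simple eigenpair it converges quadratically. We ask what rate can be guaranteed without a good starting guess. Let $A$ be $n\times n$ with $\|A\|_2\le1$, and let the starting vector be complex Gaussian.

With exact solves, the iteration finds an eigenvalue with backward error $\varepsilon$ in $O(n\log(n/\varepsilon))$ steps, with any prescribed probability less than one. For normal $A$, and a normalisation vector bounded away from orthogonality to an orthonormal eigenbasis, the relative residual reaches $\varepsilon$ within $(n-1+o(1))\log_2\log(1/\varepsilon)$ steps as $\varepsilon\to0$, whatever the eigenvalue gaps.

We construct diagonal matrices, depending on $\varepsilon$, which show that the factor $n-1$ cannot be reduced. This lower bound also holds for all inexact solves with a tolerance proportional to the eigenvalue residual. In this uniform sense the order of convergence of the exact method is $2^{1/(n-1)}$ rather than $2$.

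*AMS subject classification:* Primary 65F15, Secondary 65H10, 65Y20.

*Key words:* Inverse iteration, Newton's method, global convergence, lower bounds.

## 1 Introduction.

Newton's method applied to
$$(A-\lambda M)x=0,\qquad c^Hx=1,\tag{1.1}$$
is a form of inverse iteration; see [9, 11]. Freitag and Spence [5] showed that inexact solves turn it into a modified Newton method. They deduced that quadratic convergence survives when the inner tolerance is proportional to the eigenvalue residual, and also under a suitably tuned change of the right hand side. These results, like those in [6], assume a start close to an algebraically simple eigenpair. We determine how far that assumption can be removed, and what then becomes of the rate.

Earlier global results concern other iterations. Rayleigh quotient iteration converges from almost every start for normal matrices [8], but can fail on an open set of real starts for nonsymmetric ones [3]. Algorithms with guarantees for nonnormal matrices have been obtained by placing Newton steps inside a homotopy [1], and by combining inverse iteration with a random perturbation and a search for good shifts [2]. We do not improve the operation counts of those algorithms. Our subject is the unmodified Newton iteration, for which we know of no earlier bound on the number of steps from a random start. Such a bound should not be taken for granted: for polynomials of degree at least four, no purely iterative root finder in one complex variable is generally convergent [7].

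Let $\|A\|_2\le1$, $M=I$ and $L=\log(1/\varepsilon)$, and let the start be complex Gaussian. Quadratic convergence suggests that about $\log_2L$ steps give accuracy $\varepsilon$. We prove the following, each with any prescribed probability less than one.

- With exact solves, for every $A$ and $c$, a shift with backward error $\varepsilon$ appears within $O(\min\{n\log(n/\varepsilon),\ \varepsilon^{-2}\log^2(n/\varepsilon)\})$ steps (Theorem 3.1).
- With exact solves, for normal $A$ and for $c$ whose components in an orthonormal eigenbasis are bounded away from zero, the relative residual reaches $\varepsilon$ within $(n-1)\log_2L+O(\log\log L)$ steps for fixed $n$ (Theorem 3.2). The theorem also covers diagonalisable matrices.
- For sufficiently small $\varepsilon$ there are a diagonal $A$ and such a vector $c$ for which $(n-1)\log_2L-O(1)$ steps are needed, again for fixed $n$. This holds for exact solves and for every inner solver that obeys the decreasing tolerance rule of [5] (Theorem 4.1).

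The lower bound needs $L$ to be at least a multiple of $n\log n$. Like the order of convergence itself, it is a statement about high accuracy in exact arithmetic.

Section 2 describes the iteration and proves the volume estimate on which the upper bounds rest. Section 3 contains the upper bounds. Section 4 contains the lower bound, followed by examples showing that the upper bounds do not extend to inexact solves or to a modified right hand side. Section 5 summarises the results, and a lemma on resolvents is proved in the Appendix.

Throughout, $\|\cdot\|$ is the 2-norm, $n\ge2$, $\|A\|\le1$ and $0<\varepsilon\le1/16$. We write $R(z)=(A-zI)^{-1}$ and $\operatorname{cond}(E)=\|E\|\|E^{-1}\|$. The letter $C$ denotes absolute constants, and $C_p$ constants that depend only on $p$. With exact solves and nonsingular $M$, the iteration for (1.1) coincides with that for $M^{-1}A$, so we take $M=I$.

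## 2 Inverse Iteration.

We study Algorithm 2.1 of [5].

**Algorithm 2.1 (Inverse Iteration).** *Given $x^{(0)}$ with $c^Hx^{(0)}=1$, put $\lambda^{(0)}=c^HAx^{(0)}$. For $i=0,1,2,\dots$*

1. *Solve $(A-\lambda^{(i)}I)y^{(i)}=x^{(i)}$.*
2. *Set $\Delta\lambda^{(i)}=1/c^Hy^{(i)}$, $\ \lambda^{(i+1)}=\lambda^{(i)}+\Delta\lambda^{(i)}$, $\ x^{(i+1)}=\Delta\lambda^{(i)}y^{(i)}$.*

A *random start* means that $x^{(0)}$ has the direction of a standard complex Gaussian vector. With $r^{(i)}=(A-\lambda^{(i)}I)x^{(i)}$, define
$$T_{\rm val}=\min\{i:\sigma_{\min}(A-\lambda^{(i)}I)\le\varepsilon\},\qquad T_{\rm res}=\min\{i:\|r^{(i)}\|\le\varepsilon\|x^{(i)}\|\},$$
where the minimum of the empty set is $\infty$. These are the first steps at which the eigenvalue, respectively the eigenpair, has backward error at most $\varepsilon$. Clearly $T_{\rm val}\le T_{\rm res}$.

Applying $c^H$ to $(A-\lambda^{(i)}I)x^{(i+1)}=\Delta\lambda^{(i)}x^{(i)}$ gives $\lambda^{(i+1)}=c^HAx^{(i+1)}$. The direction of $x^{(i)}$ therefore evolves under the map
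$$\Phi(x)=R(\lambda(x))\,x,\qquad \lambda(x)=\frac{c^HAx}{c^Hx},$$
and $\lambda^{(i)}=\lambda(x^{(i)})$. The map $\Phi$ is holomorphic and homogeneous of degree one on the open set where $c^Hx\ne0$ and $\lambda(x)$ is not an eigenvalue.

**Lemma 2.1.**

*a) $\det D\Phi(x)=2\det R(\lambda(x))$.*

*b) A direction $y$ with $c^Hy\neq0$ is the image under $\Phi$ of at most two directions.*

**Proof.** Write $\lambda=\lambda(x)$ and $R=R(\lambda)$. The derivative of $\lambda(x)$ is the row vector $\ell=c^H(A-\lambda I)/c^Hx$. Hence $D\Phi=R(I+Rx\ell)$, and $\det(I+Rx\ell)=1+\ell Rx=2$.

If $\Phi(x)$ is parallel to $y$, then $x$ is parallel to $(A-\lambda I)y$. Since $c^H(A-\lambda I)x=0$, the number $\lambda$ satisfies $c^H(A-\lambda I)^2y=0$. This is a quadratic equation with leading coefficient $c^Hy\ne0$. □

By part (a), $\Phi$ is a local diffeomorphism, so preimages of null sets are null. In particular the breakdown $c^Hy^{(i)}=0$ has probability zero, and we ignore it.

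Compared with a linear map, each step multiplies real volume by $4$, while covering its image at most twice. To use this we need to count the linear maps that can occur.

Let $\mathcal Z\subset\mathbb C$ be a Borel set containing no eigenvalue. A finite set $\mathcal H$ of invertible matrices is a *$k$-net for $\mathcal Z$* if, for all $0\le i\le k$ and $z_1,\dots,z_i\in\mathcal Z$, some $H\in\mathcal H$ satisfies
$$\operatorname{cond}\big(H^{-1}R(z_1)\cdots R(z_i)\big)\le e^{1/n}.\tag{2.1}$$
Condition (2.1) holds if the matrix in it is a scalar multiple of $\exp Y$ with $\|Y\|\le1/(2n)$.

**Lemma 2.2.** *Let $\mathcal H$ be a $k$-net for $\mathcal Z$, let $0\le i\le k$, and let $\mathcal E$ be a Borel set of directions. For a random start,*
$$\operatorname{Prob}\big(\lambda^{(0)},\dots,\lambda^{(i-1)}\in\mathcal Z,\ x^{(i)}\in\mathcal E\big)\le e^2\,2^{-i}\sum_{H\in\mathcal H}\operatorname{Prob}\big(Hx^{(0)}\in\mathcal E\big).$$
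*In particular, $\operatorname{Prob}(\lambda^{(0)},\dots,\lambda^{(k-1)}\in\mathcal Z)\le e^22^{-k}|\mathcal H|$.*

**Proof.** The law of the starting direction is the normalised Fubini–Study volume on complex projective space.

Let $\Psi$ be holomorphic and homogeneous of degree one. Then $D\Psi(x)x=\Psi(x)$. So $D\Psi(x)$ is block triangular in orthonormal bases whose first vectors are parallel to $x$ and $\Psi(x)$, with corner entry of modulus $\|\Psi(x)\|/\|x\|$. The derivative of the induced map on directions is the other diagonal block, multiplied by $\|x\|/\|\Psi(x)\|$. Its real Jacobian is therefore
$$|\det D\Psi(x)|^2\big(\|x\|/\|\Psi(x)\|\big)^{2n}.\tag{2.2}$$

Fix $H\in\mathcal H$ and put
$$\Psi=H^{-1}\Phi^i,\qquad E(x)=H^{-1}R(\lambda^{(0)})\cdots R(\lambda^{(i-1)}),$$
where the shifts are those generated from $x$. Then $\Psi(x)=E(x)x$. By Lemma 2.1(a) and the chain rule, $\det D\Psi(x)=2^i\det E(x)$.

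Let $B_H$ be the part of the event in the lemma on which $\operatorname{cond}E(x)\le e^{1/n}$. On $B_H$ the Jacobian (2.2) is at least
$$4^i\,(\operatorname{cond}E(x))^{-2n}\ge4^ie^{-2}.$$
By Lemma 2.1(b), $\Psi$ is at most $2^i$-to-one on $B_H$, and it maps $B_H$ into $H^{-1}\mathcal E$. The change of variables formula with multiplicities gives
$$4^ie^{-2}\operatorname{Prob}(B_H)\le2^i\operatorname{Prob}(Hx^{(0)}\in\mathcal E).$$
The sets $B_H$ cover the event, so summing over $H$ completes the proof. □

## 3 Global Convergence Rates.

### 3.1 Arbitrary matrices

Our first bound makes no assumption on the eigenvalues or on the Jordan structure.

**Theorem 3.1.** *For every $c\ne0$ and $k\geq1$, Algorithm 2.1 with a random start satisfies*
$$\operatorname{Prob}(T_{\rm val}\ge k)\le e^22^{-k}\min\Big\{(2kn/\varepsilon)^{Cn},\ \exp\big(C\varepsilon^{-2}\log^2(2kn/\varepsilon)\big)\Big\}.$$
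*Hence, for $0<p<1$, with probability at least $1-p$,*
$$T_{\rm val}\le C_p\min\{n\log(n/\varepsilon),\ \varepsilon^{-2}\log^2(n/\varepsilon)\}.$$

**Proof.** Let $\mathcal Z=\{z:\sigma_{\min}(A-zI)>\varepsilon\}$. By Lemma 2.2 it suffices to construct $k$-nets for $\mathcal Z$ of the two stated sizes. Let $\mathcal A$ be the commutative algebra of polynomials in $A$. It contains every $R(z)$ and has real dimension at most $2n$.

*First net.* By Lemma A.1 there are points $\zeta_1,\dots,\zeta_m$, with $m\le n-1$, such that every product of at most $k$ resolvents at points of $\mathcal Z$ is a scalar multiple of
$$R(\zeta_1)^{k_1}\cdots R(\zeta_m)^{k_m}\exp Y,\qquad 0\le k_a\le k,\quad Y\in\mathcal A,\quad\|Y\|\le Ck\varepsilon^{-4}.$$
The ball containing $Y$ can be covered by $(Ckn\varepsilon^{-4})^{2n}$ balls of radius $1/(2n)$ with centres in $\mathcal A$. Replacing $Y$ by a centre gives a $k$-net with at most $(k+1)^{n-1}(Ckn\varepsilon^{-4})^{2n}$ elements.

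*Second net.* We group nearby shifts and expand about a common centre, as in the multipole method [4]. Choose a maximal $\varepsilon/2$-separated subset $\zeta_1,\dots,\zeta_W$ of $\mathcal Z\cap\{|z|\le2\}$, so that $W\le C\varepsilon^{-2}$. Put $B_0=A$ and $B_a=\varepsilon R(\zeta_a)$. Then $\|B_a\|\le1$ for all $a$.

For each $z\in\mathcal Z$ there is a $t$ with $|t|\le1/2$ such that
$$A-zI=(A-\zeta_aI)(I-tB_a)\ \text{ for some }a,\qquad\text{or}\qquad A-zI=-z(I-tB_0).$$
Expanding the logarithms, a product of at most $k$ resolvents is a scalar multiple of
$$\prod_{a=1}^WR(\zeta_a)^{k_a}\,\exp\Big(\sum_{a=0}^W\sum_{\nu\ge1}s_{a\nu}B_a^\nu\Big),\qquad\sum_a|s_{a\nu}|\le k2^{-\nu}.$$
Discard the terms with $\nu>J:=\lceil\log_2(4kn)\rceil$, and round each remaining $s_{a\nu}$ to within $1/(4n(W+1)J)$. The exponent changes by at most $1/(2n)$. The number of resulting matrices is at most $(k+1)^W(Ckn(W+1)J)^{2(W+1)J}$, which gives the second bound.

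The final assertion follows by substituting the stated values for $k$. □

### 3.2 Diagonalisable matrices

Now let $A=V\operatorname{diag}(\mu_1,\dots,\mu_n)V^{-1}$, where $V$ has columns $v_j$ and is scaled so that $\|V\|=1$. Put
$$\kappa=\|V^{-1}\|,\qquad\beta=\min_j|c^Hv_j|/\|c\|.$$
For normal $A$ we take $V$ unitary, so that $\kappa=1$. The condition $\beta>0$ says that every $v_j$ can be scaled to satisfy (1.1).

**Theorem 3.2.** *Assume $\beta>0$ and put $\mathcal L=\log(1/(\beta\varepsilon))$. For $k\ge1$, Algorithm 2.1 with a random start satisfies*
$$\operatorname{Prob}(T_{\rm res}\ge k)\le14\cdot2^{-k}\big(C(n\kappa)^3k^2\mathcal L\big)^{n-1}.\tag{3.1}$$
*Hence, for $0<p<1$, with probability at least $1-p$,*
$$T_{\rm res}\le(n-1)\log_2\mathcal L+C_p\,n\log(n\kappa\log\mathcal L).\tag{3.2}$$

**Proof.** Scaling $c$ changes neither the shifts nor the directions, so assume $\|c\|=1$. Put
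$$\delta=\frac{\beta\varepsilon2^{-k/2}}{3n\kappa},\qquad\mathcal Z=\{z:|z-\mu_j|>\delta\text{ for all }j\}.$$

*A net.* For $z\in\mathcal Z$, each ratio $|\mu_n-z|/|\mu_j-z|$ lies in $[\delta/3,3/\delta]$. A product of at most $k$ resolvents is therefore a scalar multiple of $\exp(V\operatorname{diag}(y_j)V^{-1})$, where
$$y_n=0,\qquad|\operatorname{Re}y_j|\le k\log(3/\delta),\qquad|\operatorname{Im}y_j|\le\pi.$$
Round $y_1,\dots,y_{n-1}$ to within $1/(2n\kappa)$. This gives a $k$-net $\mathcal H$ whose members are diagonalised by $V$. Since $\log(3/\delta)\le Cn\kappa k\mathcal L$,
$$|\mathcal H|\le\big(Cn^2\kappa^2k\log(3/\delta)\big)^{n-1}\le\big(C(n\kappa)^3k^2\mathcal L\big)^{n-1}.$$

*Shifts close to an eigenvalue.* Suppose that $|\lambda(x)-\mu_j|\le\delta$, but $\|(A-\lambda(x)I)x\|>\varepsilon\|x\|$. Then $\|(A-\mu_jI)x\|>\varepsilon\|x\|/2$, and hence
$$|c^H(A-\mu_jI)x|\le\delta\|x\|<\frac{2\delta}{\varepsilon}\,\|(A-\mu_jI)x\|.\tag{3.3}$$
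Let $\mathcal E$ be the set of directions that satisfy (3.3) for some $j$.

Fix $H\in\mathcal H$ and $j$, and write $G=(A-\mu_jI)H=V\operatorname{diag}(g_l)V^{-1}$. If $G=0$, then (3.3) cannot hold for $x=Hx^{(0)}$. Otherwise
$$\|c^HG\|\ge\|c^HGV\|\ge\beta\max_l|g_l|\ge\beta\|G\|/\kappa,$$
so (3.3) for $x=Hx^{(0)}$ implies
$$|c^HGx^{(0)}|\le\frac{2\delta\kappa}{\beta\varepsilon}\,\|c^HG\|\,\|x^{(0)}\|.$$
For a fixed unit vector $w$, the variable $|w^Hx^{(0)}|^2/\|x^{(0)}\|^2$ has the Beta$(1,n-1)$ distribution. It is at most $t^2$ with probability at most $(n-1)t^2$. Summing over $j$,
$$\operatorname{Prob}(Hx^{(0)}\in\mathcal E)\le n^2\Big(\frac{2\delta\kappa}{\beta\varepsilon}\Big)^2=\tfrac49\,2^{-k}.$$

*Conclusion.* Suppose $T_{\rm res}\ge k$. Either $\lambda^{(0)},\dots,\lambda^{(k-1)}$ all lie in $\mathcal Z$, or there is a first $i<k$ with $\lambda^{(i)}\notin\mathcal Z$. In the second case $x^{(i)}\in\mathcal E$. Lemma 2.2 gives
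$$\operatorname{Prob}(T_{\rm res}\ge k)\le e^2|\mathcal H|\,2^{-k}\Big(1+\tfrac49\sum_{i\ge0}2^{-i}\Big)\le14\,|\mathcal H|\,2^{-k},$$
which is (3.1).

For (3.2), put $X=n\kappa\log\mathcal L\ge2$ and $k=\lceil(n-1)\log_2\mathcal L+Dn\log X\rceil$, where $D\geq1$. Then $k\le CDX^2$, so the right hand side of (3.1) is at most $14\cdot2^{-Dn\log X}(CD^2X^7)^{n-1}$. This is at most $p$ once $D$ is large in terms of $p$. □

**Corollary 3.3.** *If $A$ has $n$ distinct eigenvalues and $\beta>0$, then Algorithm 2.1 converges quadratically to an eigenpair from almost every complex starting direction.*

**Proof.** By compactness there is an $\varepsilon>0$ such that every pair with $c^Hx=1$ and $\|(A-\lambda I)x\|\le\varepsilon\|x\|$ lies in a neighbourhood of quadratic convergence given by [5, Corollary 2.2]. By (3.1), $T_{\rm res}$ is finite almost surely. □

The choice $\lambda^{(0)}=c^HAx^{(0)}$ is only a convenience. If $\lambda^{(0)}$ is instead any fixed number outside the spectrum, the first step applies the fixed matrix $R_0=R(\lambda^{(0)})$, which commutes with all members of our nets. In the proof of Lemma 2.2 we then use $\Psi=(HR_0)^{-1}\Phi^iR_0$ and replace $H$ by $HR_0$. Both theorems remain valid, with one additional step.

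## 4 Inexact Inverse Iteration and Lower Bounds.

### 4.1 The main lower bound

In inexact inverse iteration, step 1 of Algorithm 2.1 is replaced by
$$(A-\lambda^{(i)}I)y^{(i)}=x^{(i)}+d^{(i)},\qquad\|d^{(i)}\|_\infty\le K\|r^{(i)}\|\,\|x^{(i)}\|.\tag{4.1}$$
This includes exact solves. It also includes the decreasing tolerance rule $\tau^{(i)}\le C_2\|r^{(i)}\|$ of [5, Corollary 3.3(a)] whenever $C_2\le K$. The vectors $d^{(i)}$ are otherwise arbitrary, so they may come from any solver and any preconditioner, tuned or not.

**Theorem 4.1.** *Let $K\ge2n$ and $\eta=(16K)^{-10}$, and put $c=(\eta,\dots,\eta,1)^T$. Assume that*
$$Q:=\frac{\log(1/\varepsilon)}{15\,n\log(16K)}\ge16.$$
*Then there is a real diagonal matrix $A$, with distinct eigenvalues in $[0,1]$, that has the following property. With probability at least $1-1/K$ over a random start, every sequence of solves satisfying (4.1) has*
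$$T_{\rm res}\ge T_{\rm val}\ge(n-1)\log_2Q.$$

The matrix has $n-1$ nested clusters of eigenvalues. The iteration approaches each cluster quadratically. On reaching it, the iteration finds the relative weights inside the cluster almost unchanged, and has to begin again.

**Proof.** Put $s=\lfloor\log_2Q\rfloor\ge4$ and
$$S=2^s,\qquad\gamma=\eta^{1.5S},\qquad\omega=\eta^{0.4S},\qquad A=\operatorname{diag}(\mu_1,\dots,\mu_{n-1},0),\qquad\mu_l=\gamma^l.$$
Then $\gamma^n\ge\varepsilon$, $\gamma\le\eta^{24}$ and $n\eta^{0.9}<10^{-10}$. Below, $\theta$ denotes various numbers of modulus at most $1/10$.

For a vector $x$ with $c^Hx=1$, and for $l<n$, write $a_l=\eta x_l/x_n$ and $b_l=\mu_la_l$. Then
$$x_n=\frac1{1+\sum a_l},\qquad c^HAx=\frac{\sum b_l}{1+\sum a_l}.\tag{4.2}$$

A ratio of independent standard complex Gaussians has modulus outside $[1/K,K]$ with probability $2/(1+K^2)$. So, with probability at least $1-1/K$, the start satisfies
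$$16\eta^{1.1}\le|a_l^{(0)}|\le\eta^{0.9}/16\qquad\text{for all }l<n.\tag{4.3}$$
Assume (4.3). We prove by induction that the iterate with index $k=(j-1)(s+1)+i$, where $1\le j\le n-1$ and $0\le i\le s$, satisfies:

1. $8\eta^{1.1\cdot2^i}\le|a_j|\le\eta^{0.9\cdot2^i}/8$;
2. $(1-\omega)^{3k}\le|a_l/a_l^{(0)}|\le(1-\omega)^{-3k}$ for $j<l<n$;
3. $|b_l|\le\eta|b_j|$ for $l<j$;
4. $|b_j|/2\le|\lambda|\le2|b_j|$.

*Consequences of (1)–(3).* Since $k\omega\le n(s+1)\omega\le n\eta$, the ratios in (2) lie in $[1/2,2]$. Hence
$$8\eta^{1.1}\le|a_l|\le\eta^{0.9}/8\qquad(j<l<n).\tag{4.4}$$
By (1) and (3), the upper bound in (4.4) holds for every $l<n$. For $j<l<n$, (1) gives
$$|b_l|\le\mu_l\le\gamma\mu_j\le\omega|b_j|/8.$$
Thus $|b_l|\le\eta|b_j|$ for all $l\ne j$, and (4.2) gives
$$x_n=1+\theta,\qquad c^HAx=(1+\theta)b_j.\tag{4.5}$$
At $k=0$, statements (1)–(3) follow from (4.3), and (4) follows from (4.5).

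*The size of the errors.* Assume (1)–(4) at index $k$. Then
$$|\lambda|\le\eta^{0.9}\mu_j/4,\qquad\mu_l\le\omega|\lambda|/4\quad(j<l<n).\tag{4.6}$$
Moreover $\|x\|\le2K^2$ and $\|Ax\|\le|x_n|\sum|b_l|/\eta\le3|\lambda|/\eta$. Hence $\|r\|\le4|\lambda|/\eta$, and (4.1) gives $\|d\|_\infty\le8K^3|\lambda|/\eta$. With $\sigma_l=d_l/x_n$ for $l\le n$, we obtain
$$\max\{|\sigma_1|,\dots,|\sigma_n|,|c^Hd|\}\le|\lambda|/\eta^2\le\gamma/\eta^2.\tag{4.7}$$
Let primes denote the next iterate. Solving the diagonal system gives
$$a_l'=\frac{a_l+\eta\sigma_l}{1+\sigma_n}\cdot\frac{\lambda}{\lambda-\mu_l}.\tag{4.8}$$

*The component $l=j$.* Here $|\eta\sigma_j|\le|\lambda|/\eta\le2\gamma|a_j|/\eta$. By (4.6) and (4.8), $|a_j'|=(1+\theta)|a_j||\lambda|/\mu_j$. Using (4),
$$|a_j|^2/4\le|a_j'|\le4|a_j|^2,\qquad|b_j'|\ge|\lambda|^2/(4\mu_j).\tag{4.9}$$
So $a_j'$ satisfies (1) with $i+1$ in place of $i$.

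*The components $l>j$.* By (4.4), (4.6) and (4.7), each of $\eta\sigma_l/a_l$, $\sigma_n$ and $\mu_l/\lambda$ has modulus at most $\omega$. So (4.8) gives (2) with $k+1$ in place of $k$.

*The components $l<j$.* We have $|b_l|\le|\lambda|$, $1/\mu_l\le\gamma/\mu_j$ and $\mu_j\le\gamma$. Hence, by (4.7)–(4.9),
$$|b_l'|\le2|\lambda|\Big(\frac{|b_l|}{\mu_l}+\frac{|\lambda|}\eta\Big)\le\frac{4\gamma|\lambda|^2}{\eta\mu_j}\le\frac{16\gamma}\eta|b_j'|\le\eta|b_j'|.$$

*Passing to the next cluster.* If $i<s$, we have now proved (1)–(3) at index $k+1$. If $i=s$ and $j<n-1$, the next iterate belongs to the pair $(j+1,0)$. Statement (1) for that pair is (4.4) for $a'_{j+1}$. Statement (3) follows from the previous paragraph together with
$$\frac{|b_j'|}{|b_{j+1}'|}\le\frac{\eta^{1.8S}\mu_j}{\eta^{1.1}\gamma\mu_j}=\eta^{0.3S-1.1}\le\eta.$$

*The shift.* Let $b'$ stand for $b_j'$ if $i<s$, and for $b_{j+1}'$ if $i=s$. In both cases $|b'|\ge|\lambda|^2/(4\gamma)$ by (4.9). The step is well defined, since $c^Hy=y_n(1+\sum a_l')\neq0$, and (4.5) gives $c^HAx'=(1+\theta)b'$.

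Applying $c^H$ to $(A-\lambda I)x'=\Delta\lambda(x+d)$ yields
$$c^HAx'-\lambda=\Delta\lambda\,(1+c^Hd).$$
Thus $|\Delta\lambda|\le3|b'|+2|\lambda|$ and $\lambda'=c^HAx'-\Delta\lambda\,c^Hd$. By (4.7),
$$|\Delta\lambda\,c^Hd|\le(3|b'|+2|\lambda|)\,|\lambda|/\eta^2\le11\gamma|b'|/\eta^2\le|b'|/10.$$
This proves (4) and completes the induction.

For each of these $(n-1)(s+1)$ iterates, (4.6) shows that the distance from $\lambda$ to the spectrum is at least $|\lambda|/2$. By (1) and (4),
$$|\lambda|/2\ge2\eta^{1.1S}\gamma^{n-1}>\gamma^n\ge\varepsilon.$$
As $A$ is diagonal, this distance equals $\sigma_{\min}(A-\lambda I)$. Hence $T_{\rm val}\ge(n-1)(s+1)\ge(n-1)\log_2Q$. □

Combining the two bounds determines the leading term of the worst case.

**Corollary 4.2.** *Fix $n\ge2$ and $0<p<1/2$. Put $K=\max\{2n,1/p\}$ and $\beta_0=(16K)^{-10}/2$. Let $k(\varepsilon)$ be the least integer such that Algorithm 2.1 with a random start has $T_{\rm res}\le k(\varepsilon)$ with probability at least $1-p$, for every normal $A$ with $\|A\|\le1$ and every $c$ with $\beta\ge\beta_0$. Then, as $\varepsilon\to0$,*
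$$k(\varepsilon)=(n-1)\log_2\log(1/\varepsilon)+O\big(\log\log\log(1/\varepsilon)\big).$$

**Proof.** The upper bound is (3.2) with $\kappa=1$. The lower bound is Theorem 4.1 with $d^{(i)}=0$, since the vector $c$ used there has $\beta\ge\beta_0$. □

An iteration of order $q$ needs about $\log_q\log(1/\varepsilon)$ steps, so Corollary 4.2 corresponds to $q=2^{1/(n-1)}$. The dimension may also be allowed to grow with $L=\log(1/\varepsilon)$. Taking $K=2n$ and $n$ a small multiple of $L/\log L$ in Theorem 4.1 gives diagonal matrices that need at least a constant times $L/\log L$ steps.

### 4.2 Further examples

The following calculations show which other features of Section 3 are necessary. In each of them $q=x_1/x_2$.

**Example 4.1 (the factor $2^{-k}$).** Let $A=\operatorname{diag}(1,-1)$ and $c=(1,1)^T$. Then $\lambda=(q-1)/(q+1)$, and an exact step sends $q$ to $-q^2$. This is the classical description of Newton's method for a quadratic.

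While $1/2\le|q|\le2$, the shift is at distance at least $2/3$ from the spectrum. Therefore
$$\operatorname{Prob}(T_{\rm val}>k)\ge\operatorname{Prob}\big(\,\big|\log|q^{(0)}|\big|\le2^{-k}\log2\big)=\tanh(2^{-k}\log2)\ge\tfrac35\,2^{-k}.$$
The base $2$ in the tail bounds of Section 3 cannot be increased.

**Example 4.2 (a Jordan block).** Let $A=\begin{bmatrix}0&1\\0&0\end{bmatrix}$ and $c=(1,0)^T$. Then $\lambda=1/q$, and each exact step halves $\lambda$. Since $\sigma_{\min}(A-\lambda I)\ge|\lambda|^2/(1+|\lambda|)$, we have $T_{\rm val}\ge\frac12\log_2(1/\varepsilon)-C_p$ with probability at least $1-p$. So the dependence on $\log(1/\varepsilon)$ in Theorem 3.1 is necessary.

**Example 4.3 (inexact solves).** Return to Example 4.1. The points $q_\pm=-e^{\pm2\pi \mathrm i/3}$ form a cycle of the exact iteration.

An inner residual $d=(\sigma,-\sigma)^T$ preserves the relation $\lambda=c^HAx$, and it sends $q$ to $-q(x_1+\sigma)/(x_2-\sigma)$. If $q$ is near $q_+$, a choice $\sigma=O(|q-q_+|)$ makes this equal to $q_-$. Exact solves then follow the cycle for ever.

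The eigenvalue residual is bounded away from zero near $q_+$. So, for any $\tau,C_2>0$, the rule $\tau^{(i)}=\min\{\tau,C_2\|r^{(i)}\|\}$ admits solves that fail to converge from an open set of starts.

**Example 4.4 (a modified right hand side).** With exact solves, the tuned method of [5, Corollary 4.2] has right hand side $Ax^{(i)}/\lambda^{(i)}$. Take $A=\operatorname{diag}(1,2)$ and $c=(1,1)^T$; the scaling of $A$ is immaterial here. Applying $c^HA^{-1}$ to $(A-\lambda I)x'=\Delta\lambda\,Ax/\lambda$ gives the second of the relations
$$q'=q\,\frac{2-\lambda}{2(1-\lambda)},\qquad\lambda'=\lambda\Big(2-\lambda\,\frac{q'+1/2}{q'+1}\Big).$$
If $|q|\le1/4$ and $|\lambda|\ge20$, then $|q'|\le|q|$ and $|\lambda'|\ge2|\lambda|$.

For any fixed initial shift with $|\lambda^{(0)}|\ge20$, this method therefore diverges with probability at least $1/17$. From the same shift, Algorithm 2.1 converges almost surely. The two methods have the same local order, but they differ globally.

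## 5 Conclusions.

With exact solves and a random complex start, inverse iteration in Newton form needs no good initial guess. For every matrix of norm at most one it finds an eigenvalue with backward error $\varepsilon$ in $O(n\log(n/\varepsilon))$ steps, with any prescribed probability less than one.

Its quadratic rate, however, is not uniform. Over normal matrices, with the normalisation vectors of Corollary 4.2, the worst case is asymptotically $n-1$ times the step count that quadratic convergence suggests. The same lower bound applies to every inner solver with a tolerance proportional to the eigenvalue residual. The global upper bounds fail for arbitrary admissible inexact solves and for the tuned modified right hand side.

We have not determined the worst case at moderate accuracy and large $n$. There the bounds proved here leave a gap between roughly $\log(1/\varepsilon)$ and $\min\{n\log(n/\varepsilon),\ \varepsilon^{-2}\log^2(n/\varepsilon)\}$. Real starting vectors are not covered by our upper bounds.

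## A Logarithms of Resolvents.

The following lemma is used in Theorem 3.1. The facts on subharmonic functions that it needs can be found in [10]. As before, $\mathcal A$ is the algebra of polynomials in $A$, and $\mathcal Z=\{z:\sigma_{\min}(A-zI)>\varepsilon\}$.

**Lemma A.1.** *There are points $\zeta_1,\dots,\zeta_m$ outside the spectrum, with $m\le n-1$, such that for every $z\in\mathcal Z$ the matrix $R(z)$ is a scalar multiple of $\exp Y$ or of some $R(\zeta_a)\exp Y$, where $Y\in\mathcal A$ and $\|Y\|\le C\varepsilon^{-4}$.*

**Proof.** Put $\Gamma=16/\varepsilon^2$, and let $D$ be the open set on which $\|R(z)\|<\Gamma$. It contains $\mathcal Z$ and $\{|z|\ge2\}$, so its bounded components lie in $\{|z|<2\}$.

*At most $n-1$ bounded components meet $\mathcal Z$.* The function $\log\|\operatorname{adj}(A-zI)\|$ is subharmonic on $\mathbb C$ and equals $(n-1)\log|z|+O(1)$ at infinity. Its Riesz measure $\nu$ therefore has total mass $n-1$. On $D$ it differs from $u(z)=\log\|R(z)\|$ by the harmonic function $\log|\det(A-zI)|$.

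Let $D_1$ be a bounded component containing a point $\zeta\in\mathcal Z$. Put
$$t=\nu(D_1),\qquad\phi(z)=\int_{D_1}\log|z-w|\,d\nu(w).$$
Then $u-\phi$ is harmonic in $D_1$. Also $u=\log\Gamma$ on $\partial D_1$, and $\phi\le t\log4$ in $D_1$. By the minimum principle,
$$u-\phi\ge\log\Gamma-t\log4\quad\text{in }D_1.$$

On the disc $|z-\zeta|\le\varepsilon/2$ a Neumann series gives $\|R(z)\|\le2/\varepsilon$, so this disc lies in $D_1$. The mean of $\phi$ over its boundary is at least $t\log(\varepsilon/2)$. Averaging the last inequality over that circle gives
$$t\log(8/\varepsilon)\ge\log(\Gamma\varepsilon/2)=\log(8/\varepsilon).$$
Hence $t\ge1$, which proves the claim. Choose one point $\zeta_a$ in each such component.

*Moving within a component.* If $z,z'\in D$ and $|z-z'|\le1/(2\Gamma)$, then
$$R(z')=R(z)\big(I-(z'-z)R(z)\big)^{-1}=R(z)\exp Y,\qquad Y\in\mathcal A,\quad\|Y\|\le\log2.$$

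Consider a path in $D\cap\{|z|\le2\}$, and a grid of squares of side $1/(6\Gamma)$. Among the squares that meet the path, choose a chain of touching squares, without repetitions, that joins its endpoints. Choose a point of the path in each square. There are at most $C\Gamma^2$ such points, and consecutive ones are within $1/(2\Gamma)$ of each other. The resolvents at the two endpoints therefore differ by a factor $\exp Y$ with $Y\in\mathcal A$ and $\|Y\|\le C\Gamma^2$.

This settles the bounded components. If $|z|\ge2$, then
$$R(z)=-z^{-1}(I-A/z)^{-1}=-z^{-1}\exp Y,\qquad\|Y\|\le\log2.$$
Every other point of the unbounded component is joined to the circle $|z|=2$ by a path of the kind just considered. □
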